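\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\OP}{\mathcal{O}_{\mathbb{P}}}
\newcommand{\AVAR}{\mathrm{AVAR}}
\newcommand{\dto}{\stackrel{d}{\to}}
\newcommand{\pto}{\stackrel{p}{\to}}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\sgn}{sign}
\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lem}{Lemma}

\title{\bf A Short Proof of Asymptotic Normality for Moment Estimators of
Multivariate Fractional Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bibinger, Yu and Zhang established consistency and asymptotic normality of
moment estimators for multivariate fractional Brownian motion (mfBm). We give a
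short, self-contained proof, with the same explicit variances and for the whole
range of Hurst exponents below $3/4$. To first order, each estimation error is
a multiple of one sample covariance. Gaussian integration by parts gives the
variance of a sample covariance. It also reduces its asymptotic normality to the
concentration of a weighted sum of lagged sample covariances, which follows from
that same variance and the triangle inequality. The argument uses no Hermite
expansion, no eigenvalues and no previously known central limit theorem.
\end{abstract}

\noindent{\it Keywords:} Gaussian integration by parts, Hurst exponent,
multivariate fractional Brownian motion, sample covariance, time-reversibility

\section{Introduction}

Fractional Brownian motion (fBm) has been a standard model for log volatility
since \citet{GJR}. Its multivariate version \citep{ACLP} gives each asset its
own Hurst exponent and links the assets through correlation and asymmetry
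parameters. Inference from discrete observations was developed by \citet{IL} and
\citet{Coe} in one dimension, and by \citet{AC} in several. Recently
\citet{BYZ}, henceforth BYZ, proposed closed-form estimators of all parameters
and used them to forecast realized volatility. Their main theoretical result is
the limit theory of these estimators. It consists of their Theorem 3.1, on Hurst
exponents and scales, and its pairwise companions, Theorems 3.2 and 3.3.

BYZ obtain normality from the theorem of \citet{Arc}, a vector version of
\citet{BM} for general functions of Gaussian sequences. For quadratic statistics
there are two established ways to avoid that theorem. One diagonalizes the
quadratic form and bounds its eigenvalues \citep{Beg,Vii,Kub}. The other
integrates by parts and then estimates a fourfold sum of covariances
\citep{NP,Nou}. Both need the variance and a further estimate of a different
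kind. This suggests a question:
\begin{equation}\label{Q}
\text{Can normality be deduced from the variance calculation itself?}\tag{\bf Q}
\end{equation}

This paper shows that it can, by two observations. First, integration by parts
applied to a sample covariance produces a random factor, which must be shown to
be nearly constant. Sorted by lag, this factor is a weighted sum of sample
covariances, so the variance bound already obtained applies to each term.
Second, the identity $z^2-x^2=(z-x)(z+x)$ turns the error of the Hurst estimator
into a single sample covariance, and similar identities handle the other
estimators. No joint limit theorem is therefore needed.

The limit theorem for sample covariances is classical, and so is the use of
integration by parts. Our contribution is the shorter argument formed by these
two observations. We also correct a sign in the printed asymmetry estimator and
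verify that the variance in the time-reversibility test is positive. The
forecasting formulas of BYZ do not depend on the limit theory and are not
treated here.

Section~\ref{sec:model} recalls the model, Section~\ref{sec:stat} states the
results, and Section~\ref{sec:con} concludes. Appendix~\ref{sec:old} compares the
argument with earlier ones, and Appendix~\ref{sec:proofs} contains all proofs. We
write $\pto$ and $\dto$ for convergence in probability and in distribution as
$n\to\infty$, $\sd$ for the standard deviation, and $\|\cdot\|$ for the norm of
$\ell^2(\Z)$. The law $\Nor(0,0)$ is the point mass at zero.

\section{Model and Correlation Structure}\label{sec:model}

Every estimator involves at most two components, so we consider a bivariate fBm
$B=(B^{(1)},B^{(2)})$. This is a centered Gaussian process in which
$B^{(j)}/\sigma_j$ is a standard fBm with Hurst exponent $H_j\in(0,1)$, where
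$\sigma_j>0$. For $H_1+H_2\ne1$ its cross-covariance is
\begin{equation}\label{model}
\begin{aligned}
\E\big[B^{(1)}_sB^{(2)}_t\big]&=\tfrac12\sigma_1\sigma_2\big(w(-s)+w(t)-w(t-s)\big),\\
w(t)&=(\rho-\eta_{1,2}\sgn t)\,|t|^{H_1+H_2}.
\end{aligned}
\end{equation}
Here $\rho$ is the correlation and $\eta_{1,2}$ the asymmetry parameter. The
process is called time-reversible if $\eta_{1,2}=0$.

For centered, jointly stationary sequences $U$ and $V$, write
\[
c_{UV}(r)=\E[U_0V_r],\qquad \hat c_{UV}=\frac1n\sum_{k=1}^nU_kV_k .
\]
Define the standardized unit increments
\[
X_k=\big(B^{(1)}_k-B^{(1)}_{k-1}\big)/\sigma_1,\qquad
Y_k=\big(B^{(2)}_k-B^{(2)}_{k-1}\big)/\sigma_2,\qquad k\in\Z .
\]
Let $\gamma_1$, $\gamma_2$ and $\gamma_{12}$ denote the even sequence
\[
\gamma_H(r)=\tfrac12\big(|r+1|^{2H}+|r-1|^{2H}-2|r|^{2H}\big)
\]
at $H=H_1$, $H_2$ and $(H_1+H_2)/2$, respectively. Differencing the covariances
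of $B$ shows that $(X,Y)$ is stationary, with
\begin{equation}\label{cov}
c_{XX}=\gamma_1,\qquad c_{YY}=\gamma_2,\qquad
c_{XY}(r)=(\rho-\eta_{1,2}\sgn r)\,\gamma_{12}(r).
\end{equation}
For $|r|\ge2$, Taylor's formula gives $\gamma_H(r)=H(2H-1)\xi^{2H-2}$ for some
$\xi>|r|-1$. Hence
\begin{equation}\label{decay}
|\gamma_H(r)|\le(|r|-1)^{2H-2}.
\end{equation}
If $\max(H_1,H_2)<3/4$, the sequences in \eqref{cov} are thus square summable. So
are the covariances between any finite linear combinations of shifts of $X$ and
$Y$.

\section{Statistics for mfBm}\label{sec:stat}

\subsection{Observation model}

We observe $B_{k\Delta}$ for $0\le k\le n$, where $\Delta=1/n$. Put
$\Delta_kB^{(j)}=B^{(j)}_{k\Delta}-B^{(j)}_{(k-1)\Delta}$. By self-similarity,
\begin{equation}\label{scale}
\big(\Delta_kB^{(1)},\Delta_kB^{(2)}\big)_{1\le k\le n}\stackrel{d}{=}
\big(\sigma_1\Delta^{H_1}X_k,\ \sigma_2\Delta^{H_2}Y_k\big)_{1\le k\le n}.
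\end{equation}
All assertions below depend only on the law of the data for each $n$. We may
therefore treat \eqref{scale} as an equality.

\subsection{The estimation method}

Let
\[
Q_j=\sum_{k=1}^n\big(\Delta_kB^{(j)}\big)^2,\qquad
R_j=\sum_{k=1}^{n-1}\big(\Delta_kB^{(j)}+\Delta_{k+1}B^{(j)}\big)^2,\qquad
C=\sum_{k=1}^n\Delta_kB^{(1)}\Delta_kB^{(2)}.
\]
The estimators are
\begin{gather}
\hat H_j=\frac{\log(R_j/Q_j)}{2\log2},\qquad
\hat\sigma_j^2=\frac{Q_j}{n\Delta^{2\hat H_j}},\qquad
\hat\rho=\frac{C}{\sqrt{Q_1Q_2}},\notag\\
\hat\eta_{1,2}=\frac{\sum_{k=1}^{n-1}\big(\Delta_{k+1}B^{(1)}\Delta_kB^{(2)}
-\Delta_kB^{(1)}\Delta_{k+1}B^{(2)}\big)}{\sqrt{R_1R_2}-2\sqrt{Q_1Q_2}}.\label{eta}
\end{gather}

\begin{remark}
Equation (8b) of BYZ prints the numerator of \eqref{eta} with the opposite sign.
Under their convention \eqref{model}, that statistic converges to $-\eta_{1,2}$.
We use the order of terms whose expectation they compute in their proof. The sign
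affects neither the limit law under time-reversibility nor the test.
\end{remark}

\subsection{Asymptotic properties and test for time-reversibility}

The results are numbered as in BYZ. In all of them we assume
\[
\max(H_1,H_2)<3/4,\qquad H_1+H_2\ne1 .
\]

\begin{theo}\label{thm1}
For $j=1,2$, the estimators $\hat H_j$ and $\hat\sigma_j^2$ are consistent, and
\[
\sqrt n\big(\hat H_j-H_j\big)\dto\Nor\big(0,\AVAR_{\hat H_j}\big),\qquad
\frac{\sqrt n}{\log n}\big(\hat\sigma_j^2-\sigma_j^2\big)\dto
\Nor\big(0,4\sigma_j^4\AVAR_{\hat H_j}\big).
\]
With $H=H_j$, the asymptotic variance is given by
\begin{align}
4\log^2(2)\,\AVAR_{\hat H_j}
={}&2+\sum_{r\ge1}\big(|r+1|^{2H}+|r-1|^{2H}-2|r|^{2H}\big)^2\notag\\
&+2+2^{-4H}\sum_{r\ge1}\big(|r+2|^{2H}+|r-2|^{2H}-2|r|^{2H}\big)^2\label{avarH}\\
&-2^{1-2H}\sum_{r\ge1}\big(|r+1|^{2H}+|r-2|^{2H}-|r|^{2H}-|r-1|^{2H}\big)^2.\notag
\end{align}
\end{theo}

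For the asymmetry parameter, put $\kappa=2\gamma_{12}(1)=2^{H_1+H_2}-2\ne0$.

\begin{theo}\label{thm2}
We have $\hat\eta_{1,2}-\eta_{1,2}=\OP(n^{-1/2})$. If $\eta_{1,2}=0$, then
$\sqrt n\,\hat\eta_{1,2}\dto\Nor(0,\AVAR_{\hat\eta})$, where
$\AVAR_{\hat\eta}=\AVAR_{\hat\eta}(H_1,H_2,\rho)$ is given by
\begin{align}
\kappa^2\AVAR_{\hat\eta}=\sum_{r\in\Z}\Big(&2\gamma_1(r)\gamma_2(r)
-\gamma_1(r+1)\gamma_2(r-1)-\gamma_1(r-1)\gamma_2(r+1)\notag\\
&-2\rho^2\big(\gamma_{12}(r)^2-\gamma_{12}(r+1)\gamma_{12}(r-1)\big)\Big).\label{avareta}
\end{align}
\end{theo}

The summand is even in $r$. BYZ display the same series as the term $r=0$ plus
twice the sum over $r\ge1$.

\begin{cor}\label{test}
Suppose that $H_1\ne H_2$ or $|\rho|<1$. Let $\alpha\in(0,1)$ and let $\Phi$ be
the standard normal distribution function. The test that rejects $\eta_{1,2}=0$
when
\[
\frac{\sqrt n\,|\hat\eta_{1,2}|}{\sqrt{\AVAR_{\hat\eta}(\hat H_1,\hat H_2,\hat\rho)}}
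>\Phi^{-1}(1-\alpha/2)
\]
has asymptotic size $\alpha$ and asymptotic power one.
\end{cor}

The added condition excludes only proportional components, for which the test
statistic is $0/0$. To state the last theorem, define
\begin{gather*}
\upsilon_1(a,b)=\sum_{r\ne0}\gamma_{(a+b)/2}(r)^2,\qquad
\upsilon_2=\sum_{r\ne0}\gamma_1(r)\gamma_2(r),\\
\upsilon_3(a,b)=2\sum_{r\ne0}\gamma_a(r)\gamma_{(a+b)/2}(r).
\end{gather*}

\begin{theo}\label{thm3}
Let $\eta_{1,2}=0$. Then $n^{-1}\Delta^{-H_1-H_2}C\pto\rho\sigma_1\sigma_2$ and
$\hat\rho\pto\rho$. Moreover,
\[
\sqrt n\big(n^{-1}\Delta^{-H_1-H_2}C-\rho\sigma_1\sigma_2\big)\dto
\Nor\Big(0,\sigma_1^2\sigma_2^2\big(1+\rho^2+\rho^2\upsilon_1(H_1,H_2)+\upsilon_2\big)\Big)
\]
and $\sqrt n(\hat\rho-\rho)\dto\Nor(0,\AVAR_{\hat\rho})$, where
\begin{align*}
\AVAR_{\hat\rho}=(1-\rho^2)^2+\upsilon_2+\rho^2\Big(&(1+\rho^2)\upsilon_1(H_1,H_2)
+\frac{\upsilon_1(H_1,H_1)+\upsilon_1(H_2,H_2)}2\\
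&-\upsilon_3(H_1,H_2)-\upsilon_3(H_2,H_1)\Big).
\end{align*}
\end{theo}

\section{Conclusion}\label{sec:con}

The answer to \eqref{Q} is affirmative because the variance bound for a sample
covariance is the same at every lag. It therefore also controls the factor left
by integration by parts. Each limit theorem of BYZ then amounts to choosing two
sequences and evaluating one variance formula. The argument does not aim at sharp
rates of normal approximation when a Hurst exponent exceeds $1/2$. Finer estimates
for that purpose can be found in \citet{Nou}.

\appendix
\begin{center}\textbf{\Large Appendix}\end{center}

\section{Existing proofs}\label{sec:old}

The statement of Lemma~\ref{lem} below is not new. Its variance is the formula of
\citet{Bar}, and normality under square summability goes back to \citet{Han}; see
also \citet{BM} and \citet{Arc}. None of these results is used in our proof.

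\paragraph{Hermite rank.} BYZ compute limiting covariances by Isserlis' formula,
determine Hermite ranks and invoke the theorem of Arcones. They pass to the
estimators by the Cram\'er--Wold device and the multivariate delta method. The
proof of normality lies inside the cited theorem.

\paragraph{Diagonalization.} This is the most elementary earlier route we know.
BYZ mention it, referring to \citet[Theorem 4]{Kub}. One takes a square root of
the covariance matrix and uses the spectral theorem to obtain a weighted sum of
independent chi-square variables. The weights are bounded through operator norms
and row sums. Normality then follows from Lindeberg's theorem or from an
expansion of the moment generating function, and the limiting variance is
computed separately. The version of \citet{Vii} allows growing row sums, which
are needed for $H>1/2$. Our proof arrives at the same sum of absolute covariances,
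in \eqref{key}, directly from the variance. The reduction to independent
variables, the matrix inequalities and the limit theorem for the weighted sum all
drop out.

\paragraph{Integration by parts.} This is the closest route. The identity
\eqref{ibp} is Stein's lemma \citep{Ste}, and \eqref{stein} is a special case of
the identities behind \citet{NP} and \citet{Cha}. The differential equation for
the characteristic function follows \citet{Tik} and \citet{NO}. In
\citet{NP} and \citet{Nou}, the variance of the random factor is expanded by the
product formula for multiple Wiener integrals into sums of the form
\[
\sum_{i,j,k,l}c(i-j)\,c(j-k)\,c(k-l)\,c(l-i).
\]
These are then estimated, in the latter work by Young's convolution inequality.
For general Toeplitz forms, \citet{BBE} use Schatten-type and weighted Schur
bounds. \citet{ADP} show that the factor converges by a second application of the
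Breuer--Major theorem, which is related in spirit to our argument but presupposes
that theorem. We replace these steps by the single inequality \eqref{key}. We do
not know an earlier source for this shortcut.

\section{Proof of Theoretical Results}\label{sec:proofs}

We use Gaussian integration by parts in the following form. Let $G$ be a centered
Gaussian vector, possibly degenerate. If $F$ is a $C^1$ function such that $F$ and
$\nabla F$ have polynomial growth, then
\begin{equation}\label{ibp}
\E[G_iF(G)]=\sum_j\E[G_iG_j]\,\E[\partial_jF(G)].
\end{equation}
For independent standard coordinates this is ordinary integration by parts, and
the general case follows by a linear substitution. The only other probabilistic
tools in the three theorems are L\'evy's continuity theorem, Slutsky's lemma and
the delta method in one variable.

\begin{lem}\label{lem}
Let $(U_k,V_k)_{k\in\Z}$ be a centered stationary Gaussian sequence with
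$c_{UU},c_{VV},c_{UV}\in\ell^2(\Z)$. Then
$\sqrt n\,\big(\hat c_{UV}-c_{UV}(0)\big)\dto\Nor(0,v)$, where
\[
v=v(U,V)=\sum_{r\in\Z}\big(c_{UU}c_{VV}+c_{UV}c_{VU}\big)(r).
\]
\end{lem}

\begin{proof}
Let $K$ be the largest of the norms $\|c_{UU}\|$, $\|c_{VV}\|$ and
$\|c_{UV}\|=\|c_{VU}\|$. Put $S=\sum_{k=1}^n(U_kV_k-c_{UV}(0))$, and let $f(x)=x$
or $f(x)=e^{itx/\sqrt n}$. Apply \eqref{ibp} to $\E[U_k\cdot V_kf(S)]$ and sum over
$k$. The derivative of the factor $V_k$ cancels the centering, which leaves
\begin{equation}\label{stein}
\E[Sf(S)]=\E[Tf'(S)],\qquad
T=\sum_{|r|<n}\Big(c_{UU}(r)\sum_kV_kV_{k+r}+c_{UV}(r)\sum_kV_kU_{k+r}\Big).
\end{equation}
The inner sums run over the $n-|r|$ consecutive $k$ for which both $k$ and $k+r$
lie in $\{1,\dots,n\}$.

Take $f(x)=x$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{var}
\sd(S)^2=\E T=\sum_{|r|<n}(n-|r|)\big(c_{UU}c_{VV}+c_{UV}c_{VU}\big)(r)\le2K^2n ,
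\end{equation}
and $\E T/n\to v\ge0$ by dominated convergence.

The bound \eqref{var} applies to each inner sum in \eqref{stein}, with the same
$K$. Indeed, the pairs $(V_k,V_{k+r})_k$ and $(V_k,U_{k+r})_k$ are stationary
Gaussian, and their covariance sequences are shifts of those of $(U,V)$. The
triangle inequality for standard deviations gives
\begin{equation}\label{key}
\sd(T/n)\le\frac{\sqrt2\,K}{\sqrt n}\sum_{|r|<n}\big(|c_{UU}(r)|+|c_{UV}(r)|\big)\to0 .
\end{equation}
The limit holds because, for $c\in\ell^2(\Z)$ and every $m$, Cauchy--Schwarz gives
\[
\limsup_{n\to\infty}\frac1{\sqrt n}\sum_{|r|<n}|c(r)|
\le\Big(2\sum_{|r|>m}c(r)^2\Big)^{1/2}.
\]
Thus $\varepsilon_n=\E|T/n-v|\to0$.

Finally take $f(x)=e^{itx/\sqrt n}$ and put $\varphi(t)=\E f(S)$. By
\eqref{stein}, $\varphi'(t)=-t\,\E[(T/n)f(S)]$. The derivative of
$e^{vt^2/2}\varphi(t)$ therefore has modulus at most $|t|e^{vt^2/2}\varepsilon_n$.
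Integrating from $0$ to $t$ yields
$|\varphi(t)-e^{-vt^2/2}|\le t^2\varepsilon_n/2\to0$.
\end{proof}

By \eqref{decay}, the lemma applies to every pair of sequences used below. In
particular, for any value of $\eta_{1,2}$,
\begin{equation}\label{lln}
(\hat c_{XX},\hat c_{YY},\hat c_{XY})=(1,1,\rho)+\OP(n^{-1/2}).
\end{equation}

\subsection{Proof of Theorem \ref{thm1}}

By symmetry, take $j=1$ and write $H=H_1$. The sequence $Z_k=2^{-H}(X_k+X_{k+1})$
has unit variance. Put $U=Z-X$ and $V=Z+X$, so that $U_kV_k=Z_k^2-X_k^2$ has mean
zero. Then
\[
4^{\hat H_1-H}-1=\frac{\sum_{k=1}^{n-1}Z_k^2}{\sum_{k=1}^nX_k^2}-1
=\frac{\hat c_{UV}-Z_n^2/n}{\hat c_{XX}} .
\]
By Lemma~\ref{lem} and \eqref{lln},
$\sqrt n\,(4^{\hat H_1-H}-1)\dto\Nor(0,v(U,V))$. Taking logarithms,
\[
\sqrt n\big(\hat H_1-H\big)\dto\Nor\Big(0,\frac{v(U,V)}{4\log^2(2)}\Big).
\]
To evaluate the variance, use bilinearity:
\[
c_{UU}c_{VV}=(c_{ZZ}+c_{XX})^2-(c_{ZX}+c_{XZ})^2,\qquad
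c_{UV}c_{VU}=(c_{ZZ}-c_{XX})^2-(c_{ZX}-c_{XZ})^2 .
\]
Adding these and summing over $r$ gives
\begin{equation}\label{three}
v(U,V)=2\|c_{XX}\|^2+2\|c_{ZZ}\|^2-4\|c_{ZX}\|^2 .
\end{equation}
Here $c_{XX}=\gamma_H$ and
\begin{align*}
c_{ZZ}(r)&=2^{-2H-1}\big(|r+2|^{2H}+|r-2|^{2H}-2|r|^{2H}\big),\\
c_{ZX}(r)&=2^{-H-1}\big(|r+1|^{2H}+|r-2|^{2H}-|r|^{2H}-|r-1|^{2H}\big).
\end{align*}
The sequences $c_{XX}$ and $c_{ZZ}$ are even and equal one at zero, while
$c_{ZX}(r)=c_{ZX}(1-r)$. The three terms of \eqref{three} are therefore exactly the
three lines of \eqref{avarH}.

For the scale parameter, $\hat\sigma_1^2/\sigma_1^2=n^{2(\hat H_1-H)}\hat c_{XX}$.
Hence, by \eqref{lln},
\[
\frac{\sqrt n}{\log n}\log\frac{\hat\sigma_1^2}{\sigma_1^2}
=2\sqrt n\big(\hat H_1-H\big)+\OP\Big(\frac1{\log n}\Big)
\dto\Nor\big(0,4\AVAR_{\hat H_1}\big).
\]
The delta method with $x\mapsto\sigma_1^2e^x$ gives the second limit law.
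Consistency of both estimators follows from their limit laws.\hfill\qed

\subsection{Proof of Theorem \ref{thm2}}

Put $W_k=Y_{k-1}-Y_{k+1}$. Summing by parts in the numerator of \eqref{eta}, and
using $R_j=4^{\hat H_j}Q_j$ in the denominator, we obtain
\[
\hat\eta_{1,2}=\frac{\hat c_{XW}+(X_nY_{n+1}-X_1Y_0)/n}
{\big(2^{\hat H_1+\hat H_2}-2\big)\sqrt{\hat c_{XX}\hat c_{YY}}}.
\]
The denominator is $\kappa+\OP(n^{-1/2})$ by Theorem~\ref{thm1} and \eqref{lln}.
By \eqref{cov},
\[
c_{XW}(0)=c_{XY}(-1)-c_{XY}(1)=\kappa\,\eta_{1,2}.
\]
Lemma~\ref{lem} now gives $\hat\eta_{1,2}-\eta_{1,2}=\OP(n^{-1/2})$. If
$\eta_{1,2}=0$, it also gives
$\sqrt n\,\hat\eta_{1,2}\dto\Nor(0,v(X,W)/\kappa^2)$. In that case
$c_{XW}(r)=-c_{WX}(r)=\rho\,(\gamma_{12}(r-1)-\gamma_{12}(r+1))$, so
\[
v(X,W)=\sum_{r\in\Z}\Big(\gamma_1(r)\big(2\gamma_2(r)-\gamma_2(r-2)-\gamma_2(r+2)\big)
-\rho^2\big(\gamma_{12}(r-1)-\gamma_{12}(r+1)\big)^2\Big).
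\]
Expanding the square and shifting indices by one yields \eqref{avareta}.\hfill\qed

\subsection{Proof of Theorem \ref{thm3}}

Since $n^{-1}\Delta^{-H_1-H_2}C=\sigma_1\sigma_2\hat c_{XY}$ and
$\hat\rho=\hat c_{XY}/\sqrt{\hat c_{XX}\hat c_{YY}}$, consistency follows from
\eqref{lln}. The first limit law is Lemma~\ref{lem} with
\[
v(X,Y)=\sum_{r\in\Z}\big(\gamma_1\gamma_2+\rho^2\gamma_{12}^2\big)(r)
=1+\rho^2+\rho^2\upsilon_1(H_1,H_2)+\upsilon_2 .
\]
For the second, write $\rho=\sin2\theta$ and put $U=X\cos\theta-Y\sin\theta$ and
$V=Y\cos\theta-X\sin\theta$. Then $U_kV_k=X_kY_k-\frac\rho2(X_k^2+Y_k^2)$ has mean
zero, and by \eqref{lln},
\[
\sqrt{\hat c_{XX}\hat c_{YY}}\,(\hat\rho-\rho)
=\hat c_{UV}+\frac\rho2\Big(\sqrt{\hat c_{XX}}-\sqrt{\hat c_{YY}}\Big)^2
=\hat c_{UV}+\OP(n^{-1}).
\]
Thus $\sqrt n(\hat\rho-\rho)\dto\Nor(0,v(U,V))$. With $s=(\gamma_1+\gamma_2)/2$ and
$d=(\gamma_1-\gamma_2)/2$, we have
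\begin{gather*}
c_{UU}=s-\rho^2\gamma_{12}+d\cos2\theta,\qquad
c_{VV}=s-\rho^2\gamma_{12}-d\cos2\theta,\\
c_{UV}=c_{VU}=\rho\,(\gamma_{12}-s).
\end{gather*}
Consequently,
\[
c_{UU}c_{VV}+c_{UV}c_{VU}=\gamma_1\gamma_2+\rho^2\Big((1+\rho^2)\gamma_{12}^2
+\frac{\gamma_1^2+\gamma_2^2}2-2(\gamma_1+\gamma_2)\gamma_{12}\Big).
\]
At $r=0$ this equals $(1-\rho^2)^2$. Its sum over $r\ne0$ gives the remaining
terms of $\AVAR_{\hat\rho}$.\hfill\qed

\subsection{Proof of Corollary \ref{test}}

For any $\eta_{1,2}$, Theorem~\ref{thm1} and \eqref{lln} give
$(\hat H_1,\hat H_2,\hat\rho)\pto(H_1,H_2,\rho)$. By \eqref{decay}, the series
\eqref{avareta} converges locally uniformly in these parameters, so the estimated
variance is consistent. Both claims then follow from Theorem~\ref{thm2}, provided
that $\AVAR_{\hat\eta}>0$.

For this last point only, we quote two facts about the model. Put
$b_H=\sin(\pi H)\Gamma(2H+1)/\pi$ and $\bar H=(H_1+H_2)/2$. First,
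$\gamma_H(r)=\int_{-\pi}^\pi e^{ir\lambda}f_H(\lambda)\,d\lambda$ with
\[
f_H(\lambda)=b_H(1-\cos\lambda)\sum_{m\in\Z}|\lambda+2\pi m|^{-2H-1};
\]
see \citet[Chapter 2]{Ber}. Second, every time-reversible bivariate fBm satisfies
$\rho^2b_{\bar H}^2\le b_{H_1}b_{H_2}$ \citep{ACLP}. This inequality extends to any
$\eta_{1,2}$: if $B'$ is an independent copy of $B$, then $(B_t+B'_{-t})/\sqrt2$ is
time-reversible with the same $H_1$, $H_2$ and $\rho$.

Parseval's identity turns \eqref{avareta} into
\[
\kappa^2\AVAR_{\hat\eta}=8\pi\int_{-\pi}^{\pi}\sin^2(\lambda)\,
\big(f_{H_1}f_{H_2}-\rho^2f_{\bar H}^2\big)(\lambda)\,d\lambda .
\]
If $H_1\ne H_2$, the Cauchy--Schwarz inequality for the series over $m$ is strict,
so $\rho^2f_{\bar H}^2<f_{H_1}f_{H_2}$ for $\lambda\ne0$. If $H_1=H_2$, the same
inequality follows from $|\rho|<1$. The integral is therefore positive.\hfill\qed

\end{document}
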